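\documentclass[journal,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{notations}{Notations}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Reinforcement Learning of Control Policy with Maximum Satisfaction Probability Using Rewards That Depend Only on the Specification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter constructs rewards whose discounted maximization yields a control policy that satisfies a linear temporal logic formula with the maximum probability. The rewards depend only on the formula and have no tuning parameter. They work in every finite Markov decision process (MDP) once a single constant discount factor is close enough to one. Under the same requirements, Oura, Sakakibara, and Ushio obtained a positive satisfaction probability. Our first reward adds to their automaton one counter that performs a fair random walk. Our second reward is deterministic and admits optimal policies that are positional on their product MDP. We give an explicit threshold for the discount factor and show that no reward based on labels improves the resulting worst-case horizon by more than a constant factor. We also show that a finite-state reward on labels can give the same guarantee if and only if the formula is recognized by a deterministic weak automaton.
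\end{abstract}

\begin{IEEEkeywords}
Reinforcement Learning, Linear Temporal Logic, B\"uchi Automata, Reward Machines.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{einforcement} learning (RL) \cite{Sutton} synthesizes a controller for a Markov decision process (MDP) \cite{Puterman} with unknown transition probabilities. Its standard objective is an expected sum of rewards discounted by a constant factor $\gamma$. Many control tasks, on the other hand, are written in linear temporal logic (LTL) \cite{BK}, where the quantity of interest is the probability of satisfying a formula. One would like to translate the formula into a reward once, and to use that reward in every environment.

Rewards derived from automata for the formula go back to Sadigh et al.\ \cite{Sadigh}. Oura, Sakakibara, and Ushio \cite{Oura} augmented a limit-deterministic generalized B\"uchi automaton \cite{SEJK} with a memory vector and paid a constant reward on its accepting transitions. This reward depends on neither the MDP nor $\gamma$. Their main theorem states that, for $\gamma$ close to one, an optimal policy satisfies the formula with positive probability whenever some positional policy on the product MDP does. They left the maximization of this probability open.

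The maximum probability has been reached in other settings. Hahn et al.\ stop the process \cite{Hahn19}, or discount it \cite{Hahn20}, at accepting transitions only, with a parameter whose admissible range depends on the MDP. Bozkurt et al.\ \cite{Bozkurt} use two coupled discount factors and a reward that changes with them. Variants appear in \cite{Voloshin,Shao}. Parity conditions are treated with one discount factor per priority in \cite{dAHM,GZ,HahnP,BozkurtP}.

The closest result for a fixed reward is due to Le et al.\ \cite{Le}. They preserve optimality for average rewards, and hence for discount factors close to one. Their reward machine is built from the states and actions of the MDP, and it has exponentially many states because it stores the set of observed transitions. Kazemi et al.\ \cite{Kazemi} treat absolute liveness properties in weakly communicating MDPs. On the negative side, Alur et al.\ \cite{Alur} proved that no single discount factor works for all transition probabilities. They also proved that no deterministic finite-state reward machine on labels captures $\mathbf{GF}b$ under average rewards.

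In this letter, we obtain the maximum probability for every formula and every finite MDP, with one constant discount factor and a reward that depends only on the formula (Theorems~\ref{th:counter} and~\ref{th:deferred}). To our knowledge, no earlier reward has all these properties. We build on the returns studied in \cite{Hahn20,Bozkurt,HahnP,BozkurtP}. The new step is to produce their different discount factors from $\gamma$ alone, by spreading rewards over periods of infinite mean length. This takes unbounded memory and a quadratic horizon, and we prove that both are necessary in general (Theorems~\ref{th:finite} and~\ref{th:horizon}).

Section II recalls MDPs and automata. Section III gives the two rewards and the lower bounds. Section IV compares the rewards with that of \cite{Oura} on an example.

\begin{notations}
$\ind\{\cdot\}$ is the indicator of an event. For a finite word $u$, $|u|$ is its length, $u^n$ is its $n$-fold repetition, and $u^\omega$ is its infinite repetition. Discount factors lie in $(0,1)$.
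\end{notations}

\section{Preliminaries}

\subsection{Markov Decision Process}

\begin{definition}
A labeled MDP $M=(S,A,P,s_{init},AP,L)$ has finite sets $S$, $A$, and $AP$ of states, actions, and atomic propositions. Each state $s$ has a nonempty set of available actions $a$, with successor distributions $P(\cdot|s,a)$. The function $L$ labels each transition with a letter of $\Sigma=2^{AP}$. A policy selects actions on the basis of the whole history, possibly at random. It is \emph{positional} if it is deterministic and depends only on the current state.
\end{definition}

Allowing a policy a private random memory does not change the attainable distributions of paths. We use a countable and probabilistic version of reward machines \cite{Icarte}.

\begin{definition}
A \emph{reward machine} over a finite alphabet $\Gamma$ has a countable state set $C$, an initial state $c_0$, update probabilities $p(c'|c,\ell)$, and a bounded function $R:C\times\Gamma\to\mathbb{R}$. At time $t$ it reads the letter $\ell_t$ of the current transition, pays $r_t=R(c_t,\ell_t)$, and draws $c_{t+1}$ from $p(\cdot|c_t,\ell_t)$. Policies may observe $c_t$. A policy $\pi$ is \emph{$\gamma$-optimal} if it maximizes
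\[
V^\pi=\E^\pi\Big[\sum_{t\ge0}\gamma^t r_t\Big]
\]
from the initial state among all policies.
\end{definition}

Every bounded reward determined by the past and present letters is of this form, with $C=\Gamma^*$. Optimal policies exist. A policy is $\gamma$-optimal if and only if, after every history of positive probability, it uses only actions attaining the maximum in the Bellman equation \cite[Ch.~6]{Puterman}. In particular, its continuation after such a history is optimal.

\subsection{Linear Temporal Logic and Automata}

We use the usual semantics of LTL on the label sequence of a path \cite{BK}. For example, $\mathbf{GF}b$ says that $b$ holds infinitely often. For a formula $\varphi$, let $p^*$ be the maximum probability of satisfying $\varphi$ in $M$.

Let $B_\varphi$ be the transition-based limit-deterministic generalized B\"uchi automaton (tLDGBA) of \cite{SEJK}, completed by a rejecting sink if needed. It is deterministic apart from $\varepsilon$-transitions, of which a run takes at most one. A run is accepted if it meets each of the transition sets $F_1,\ldots,F_n$ infinitely often.

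\begin{definition}[\cite{Oura}]
The \emph{augmented automaton} $\bar B_\varphi$ records which sets $F_j$ have been met, and clears the record when all have been. Its transition is \emph{accepting} if it meets a set not yet recorded. The \emph{product MDP} $M^\otimes$ runs $M$ and $\bar B_\varphi$ together, with the $\varepsilon$-transitions as additional actions. We write $Z$ for its state set and $z_t$ for its state at time $t$. We put $b_t=1$ if the transition from $z_t$ to $z_{t+1}$ is accepting, and $b_t=0$ otherwise.
\end{definition}

The acceptance event is $\Acc=\{\sum_t b_t=\infty\}$. The reward of \cite{Oura} is a positive multiple of $b_t$.

Every LTL formula is also recognized by a deterministic parity automaton (DPA). Its transitions have priorities in $\{1,\ldots,k\}$, and $\Acc$ is the event that the least priority seen infinitely often is odd. The product with $\bar B_\varphi$ has such a condition too, with $k=2$ and priorities $2-b_t$. We use two known facts.
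\begin{itemize}
\item[(F1)] In the product with $\bar B_\varphi$ or with a DPA, every path in $\Acc$ satisfies $\varphi$, and the maximum probability of $\Acc$ is $p^*$. This is immediate for a DPA. For $B_\varphi$, see \cite{SEJK,GFM}. The record is a function of the run, so the property passes to $\bar B_\varphi$.
\item[(F2)] In a finite MDP with a parity condition, some positional policy maximizes the probability of $\Acc$ from all states \cite{CJH}. By complementation, the same holds for minimization.
\end{itemize}
By (F1), it is enough to maximize the probability of $\Acc$.

\section{Synthesis of Control Policy with Maximum Satisfaction Probability}

\subsection{Reward with One Counter}

In this subsection, $M^\otimes$ is the product with $\bar B_\varphi$.

\begin{definition}\label{def:counter}
The \emph{counter reward} has states $c\in\{0,1,2,\ldots\}$, starts from $c_0=0$, and reads $b_t$. It is given by
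\[
(r_t,c_{t+1})=
\begin{cases}
(0,\ 0) & \text{if } c_t+b_t=0,\\
(1,\ c_t+b_t+\xi_t) & \text{otherwise},
\end{cases}
\]
where the $\xi_t\in\{-1,+1\}$ are independent fair coin tosses.
\end{definition}

\begin{remark}
Each accepting transition gives the agent a token. While it has a token, it stakes one in a fair bet and is paid for betting. Finitely many tokens are lost almost surely, but any positive rate of supply gives the counter an upward drift. The reward is Markovian in $(z_t,c_t)$, and $c_t\le 2t$ takes $O(\log t)$ bits. Counters were used in reward machines for another purpose, the description of nonregular tasks, in \cite{Bester}.
\end{remark}

The following quantities appear only in the analysis. Let $v(z)$ be the maximum probability of $\Acc$ from $z$, and let
\[
q(z,a)=\sum_{z'}P^\otimes(z'|z,a)v(z')\le v(z),
\]
where $P^\otimes$ is the transition function of $M^\otimes$. Put $Z_0=\{z; v(z)=0\}$ and $Z_1=\{z; v(z)=1\}$. No transition leaves $Z_0$. Fix a positional policy $\sigma$ attaining $v$ at every state.

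\begin{definition}\label{def:kappa}
Let $\Delta$ be the least positive value of $v(z)-q(z,a)$, or $1$ if there is none. Let
\[
K=\max_{z}\ \max_{\pi\text{ positional}}\ \E^\pi_z\Big[\sum_{t\ge0} b_t\ind\{z_t\notin Z_1\}\Big].
\]
Let $T$ be the maximum, over $z\notin Z_0$, of the expected number of steps under $\sigma$ from $z$ up to and including the first transition that is accepting or enters $Z_0$ ($T=0$ if $Z=Z_0$). We put
\[
\tau=\max\{K+1,T\},\qquad \kappa=\tau/\Delta .
\]
\end{definition}

Both $K$ and $T$ are finite. Under a positional policy, a recurrent class with an accepting transition lies in $Z_1$, so $K$ counts only steps from transient states. Under $\sigma$, a recurrent class without accepting transitions lies in $Z_0$, so the event defining $T$ is reachable from every state outside $Z_0$.

For $\zeta\in(0,1)$ and $N_t=\sum_{s<t}b_s$, define
\begin{align*}
G^+&=(1-\zeta)\sum_{t\ge0}b_t\zeta^{N_t}=1-\zeta^{N_\infty},\\
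G^-&=(1-\zeta)\sum_{t\ge0}b_t\zeta^{N_t}\gamma^{t-N_t}.
\end{align*}
These are the returns of \cite{Hahn19,Hahn20} and \cite{Bozkurt}, respectively. The first lemma is a quantitative form of the estimates in those papers.

\begin{lemma}\label{lem:est}
The following hold for all $z\in Z$ and $\gamma,\zeta\in(0,1)$.
\begin{enumerate}
\item If a policy $\pi$ starts at $z$ with the action $a$, then
\[
\E^\pi_z[G^+]\le q(z,a)+\tau(1-\zeta).
\]
\item The number $g(z)=\E^\sigma_z[G^-]$ is positive if $z\notin Z_0$, and
\[
g(z)\ge v(z)-\tau\frac{1-\gamma}{1-\zeta}.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) The expectation defining $K$ is at most $K$ for every policy. Indeed, its discounted version is maximized by a positional policy, and we may let that discount tend to one by monotone convergence.

Let $E$ be the event that $z_t\in Z_1$ for some $t\ge1$. Switching to $\sigma$ at the first such time gives acceptance probability at least $\Pr^\pi_z(E)$, so $\Pr^\pi_z(E)\le q(z,a)$. On $E$ we use $G^+\le1$. Outside $E$,
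\[
G^+\le(1-\zeta)N_\infty\le(1-\zeta)\Big(1+\sum_t b_t\ind\{z_t\notin Z_1\}\Big).
\]
Taking expectations proves the claim.

2) Positivity holds because $G^->0$ on $\Acc$. The weights $w_t=\zeta^{N_t}\gamma^{t-N_t}$ decrease from $1$ to $0$ and satisfy
\[
w_t-w_{t+1}=(1-\zeta)b_tw_t+(1-\gamma)(1-b_t)w_t.
\]
Therefore,
\begin{equation}\label{eq:loss}
1-G^-=\sum_{t\ge0}(1-\gamma)(1-b_t)w_t.
\end{equation}
Let $\theta$ be the first time with $z_\theta\in Z_0$. Acceptance has probability zero from $Z_0$, so $\Pr^\sigma_z(\theta<\infty)\le1-v(z)$. When $\theta<\infty$, the terms of \eqref{eq:loss} with $t\ge\theta$ sum to at most $w_\theta\le1$. For each $j$, the expected number of times $t<\theta$ with $N_t=j$ is at most $T$ by the strong Markov property, and $w_t\le\zeta^j$ at those times. Hence
\[
1-g(z)\le1-v(z)+(1-\gamma)T\sum_{j\ge0}\zeta^j,
\]
which proves the claim.
\end{IEEEproof}

For the counter reward, the relevant value of $\zeta$ is
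\begin{equation}\label{eq:zeta}
\zeta=\frac{1-\sqrt{1-\gamma^2}}{\gamma},\quad\text{so that}\quad \frac{\gamma}{2}\big(\zeta+\zeta^{-1}\big)=1.
\end{equation}
Let $V^\pi(z,c)$ be the value of $\pi$ from the state $z$ with counter $c$.

\begin{lemma}\label{lem:tilt}
Let $\zeta$ be given by \eqref{eq:zeta}. For all $z$, $c$, and $\pi$, we have
\begin{equation}\label{eq:affine}
(1-\gamma)V^\pi(z,c)=1-\zeta^c+\zeta^c\,U^\pi(z,c),
\end{equation}
where
\begin{equation}\label{eq:sandwich}
\E^{\tilde\pi}_z[G^-]\le U^\pi(z,c)\le\E^{\tilde\pi}_z[G^+]
\end{equation}
for a policy $\tilde\pi$ on $M^\otimes$ that selects its first action as $\pi$ does. If $\pi$ ignores the counter, then $\tilde\pi=\pi$.
\end{lemma}

\begin{IEEEproof}
Put $X_t=\gamma^t\zeta^{c_t}$. Condition on the history up to and including $z_{t+1}$, just before $\xi_t$ is drawn. By \eqref{eq:zeta}, the conditional expectation of $X_{t+1}$ is $\zeta^{b_t}X_t$ if $r_t=1$. If $r_t=0$, then $b_t=0$, $X_t=\gamma^t$, and $X_{t+1}=\gamma^{t+1}$. In both cases, the conditional expectation equals
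\[
X_t-(1-\zeta)b_tX_t-(1-\gamma)\gamma^t(1-r_t).
\]
Take expectations and sum over $t$. Since $X_0=\zeta^c$ and $0\le X_t\le\gamma^t$, we obtain \eqref{eq:affine} with
\[
U^\pi(z,c)=(1-\zeta)\sum_{t\ge0}\E^\pi\big[b_t\gamma^t\zeta^{c_t-c}\big].
\]

We now apply the classical exponential change of measure for random walks. Keep $\pi$ and $M^\otimes$, but let the coin show $\pm1$ with probability $\gamma\zeta^{\pm1}/2$. These probabilities sum to one by \eqref{eq:zeta}. Write $\tilde\E$ for the new expectation. The probability of a history ending with $z_{t+1}$ is multiplied by
\[
\Lambda_t=\prod_{s<t,\ r_s=1}\gamma\zeta^{\xi_s}.
\]
Let $I_t$ be the number of times $s<t$ with $r_s=0$. From $c_t-c=N_t+\sum_{s<t,\,r_s=1}\xi_s$, we get $\gamma^t\zeta^{c_t-c}=\Lambda_t\zeta^{N_t}\gamma^{I_t}$. Thus
\[
U^\pi(z,c)=(1-\zeta)\sum_{t\ge0}\tilde\E\big[b_t\zeta^{N_t}\gamma^{I_t}\big].
\]
Since $r_s=0$ implies $b_s=0$, we have $0\le I_t\le t-N_t$. So $U^\pi(z,c)$ lies between $\tilde\E[G^-]$ and $\tilde\E[G^+]$. This is \eqref{eq:sandwich} for the policy $\tilde\pi$ that runs $\pi$ on a privately simulated counter with the biased coin.
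\end{IEEEproof}

Lemma~\ref{lem:tilt} shows that policies are ranked by $U^\pi$ at every counter value. The estimates of Lemma~\ref{lem:est} therefore apply uniformly, however many tokens the agent holds. This uniformity is what gives exact optimality in the main theorem.

\begin{theorem}\label{th:counter}
For every LTL formula $\varphi$ and every finite MDP $M$, the counter reward on $M^\otimes$ has the following properties.
\begin{enumerate}
\item If
\begin{equation}\label{eq:threshold}
\gamma\ge\gamma^*:=1-\frac{1}{5\kappa^2},
\end{equation}
then every $\gamma$-optimal policy satisfies $\varphi$ with the maximum probability $p^*$.
\item For every $\gamma$,
\[
\big|(1-\gamma)\max_\pi V^\pi-p^*\big|\le\tau\sqrt{2(1-\gamma)}.
\]
\item For all $\gamma$ close enough to one, every policy maximizing $V^\pi$ among the positional policies on $M^\otimes$, which ignore the counter, also satisfies $\varphi$ with probability $p^*$.
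\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Put $h=\sqrt{1-\gamma}$ and $\chi=\sqrt{1+\zeta^2}\in(1,\sqrt2)$. By \eqref{eq:zeta}, $1-\gamma=(1-\zeta)^2/(1+\zeta^2)$, and hence
\begin{equation}\label{eq:rates}
1-\zeta=\chi h,\qquad \frac{1-\gamma}{1-\zeta}=\frac h\chi .
\end{equation}

1) We may assume $p^*>0$. Let $\pi$ be $\gamma$-optimal. As in gambling theory \cite{DS}, we show first that $\pi$ conserves $v$ and then that it does not postpone acceptance forever.

Consider a history of positive probability ending in $(z,c)$, and an action $a$ that $\pi$ takes there with positive probability. The continuation of $\pi$ starting with $a$ is optimal, so it is at least as good as $\sigma$. Lemmas~\ref{lem:est} and~\ref{lem:tilt} give
\begin{equation}\label{eq:compare}
q(z,a)+\tau(1-\zeta)\ge g(z)\ge v(z)-\tau\frac{1-\gamma}{1-\zeta}.
\end{equation}
By \eqref{eq:threshold} and \eqref{eq:rates},
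\[
v(z)-q(z,a)\le\tau h\Big(\chi+\frac1\chi\Big)\le\frac{\Delta}{\sqrt5}\cdot\frac3{\sqrt2}<\Delta .
\]
Thus $q(z,a)=v(z)$. It follows that $\E^\pi[v(z_t)]=p^*$ for all $t$.

Let $g_0=\min_{z\notin Z_0}g(z)>0$, and let $H_t$ be the history up to $(z_t,c_t)$. Suppose that $c_t=0$ and $z_t\notin Z_0$. By Lemma~\ref{lem:tilt}, the optimal continuation value multiplied by $1-\gamma$ is at least $g_0$. No reward is paid before the next accepting transition, and rewards are at most one. Therefore,
\begin{equation}\label{eq:progress}
{\Pr}^\pi(b_s=1\text{ for some }s\ge t\mid H_t)\ge g_0.
\end{equation}
Let $E_m$ be the event that $b_s=0$ for all $s\ge m$. Almost surely on $E_m$, the counter reaches zero and stays there, because a fair random walk is recurrent. By L\'evy's zero-one law \cite{Durrett}, $\Pr^\pi(E_m|H_t)\to1$ almost surely on $E_m$. In view of \eqref{eq:progress}, almost every path in $E_m$ enters $Z_0$.

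The union of the events $E_m$ is the complement of $\Acc$. Since $Z_0$ is never left, we conclude that
\begin{align}
{\Pr}^\pi(\Acc)&\ge\lim_{t\to\infty}{\Pr}^\pi(z_t\notin Z_0)\nonumber\\
&\ge\lim_{t\to\infty}\E^\pi[v(z_t)]=p^*.\label{eq:finish}
\end{align}

2) For $c=0$, \eqref{eq:affine} reads $(1-\gamma)V^\pi=U^\pi$. By the two lemmas and \eqref{eq:rates}, this is at most $p^*+\tau\chi h$ for every $\pi$, and at least $p^*-\tau h/\chi$ for $\sigma$.

3) The estimate in 2) holds for any finite MDP with marked transitions, with its maximum probability of $\Acc$ in place of $p^*$. Applying it to the Markov chain of a positional policy $\pi$ gives $(1-\gamma)V^\pi\to\Pr^\pi(\Acc)$ as $\gamma\to1$. There are finitely many positional policies and $\sigma$ attains $p^*$, so the claim follows.
\end{IEEEproof}

\begin{remark}
If $|Z|=N$ and all transition probabilities are multiples of $1/d$, then $\kappa\le Nd^{2N+1}$. Indeed, a path of $j$ steps has probability at least $d^{-j}$, which gives $K\le(N-1)d^{N-1}$ and $T\le Nd^N$. Let $Q$ be the transient block of the chain of $\sigma$. By Cramer's rule, the values of $v$ have the common integer denominator $\det(dI-dQ)$. It is at most $d^N$ because $\det(I-Q)=\exp(-\sum_{j\ge1}\operatorname{tr}(Q^j)/j)\le1$. Hence $\Delta\ge d^{-N-1}$.
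\end{remark}

\subsection{Deterministic Reward}

A policy that is $\gamma$-optimal for the counter reward may consult the counter. We next give a deterministic reward for which the state of the product is all that the controller needs. It also applies to a DPA, and then no $\varepsilon$-actions are used.

For $\alpha\in(0,1]$, the Sibuya distribution \cite{Sibuya} is the law of a positive integer $D$ with $\Pr(D>n)=\prod_{j=1}^n(1-\alpha/j)$. The binomial series gives $\sum_{n\ge0}\gamma^n\Pr(D>n)=(1-\gamma)^{\alpha-1}$, that is,
\begin{equation}\label{eq:sibuya}
\E[\gamma^D]=1-(1-\gamma)^\alpha .
\end{equation}

\begin{definition}\label{def:deferred}
Let $i_0i_1\ldots$ be a sequence of priorities in $\{1,\ldots,k\}$. Let $D_0,D_1,\ldots$ be independent, where $D_s$ has the Sibuya distribution with $\alpha=i_s/k$, and put $\Theta_s=\sum_{j<s}D_j$. The \emph{deferred reward} is
\[
r_t=\sum_{s\le t,\ i_s\text{ odd}}\Pr(\Theta_s\le t<\Theta_{s+1}).
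\]
\end{definition}

Imagine replaying the path slowly, so that step $s$ lasts $D_s$ time units. Then $r_t$ is the probability that the replay shows an odd priority at time $t$. The probability refers only to the variables $D_s$. Thus $r_t$ is a rational number in $[0,1]$ determined by $i_0\ldots i_t$. It can be computed by convolution in $O(t^3)$ arithmetic operations.

\begin{lemma}\label{lem:replay}
Let $\lambda=(1-\gamma)^{1/k}$. For every priority sequence,
\begin{equation}\label{eq:multi}
(1-\gamma)\sum_{t\ge0}\gamma^tr_t=\sum_{s;\ i_s\text{ odd}}\lambda^{i_s}\prod_{j<s}(1-\lambda^{i_j})=:G.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Since $\Theta_s\ge s$, the restriction $s\le t$ in Definition~\ref{def:deferred} can be dropped. For each $s$,
\[
(1-\gamma)\sum_t\gamma^t\ind\{\Theta_s\le t<\Theta_{s+1}\}=\gamma^{\Theta_s}(1-\gamma^{D_s}).
\]
By independence and \eqref{eq:sibuya}, the right side has expectation $\lambda^{i_s}\prod_{j<s}(1-\lambda^{i_j})$. Summing these nonnegative terms gives \eqref{eq:multi}.
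\end{IEEEproof}

The return $G$ is that of \cite{HahnP,BozkurtP}. Lemma~\ref{lem:replay} expresses it as the ordinary discounted sum of one reward, simultaneously for all $\gamma$. Its limit as $\lambda\to0$ is known from those papers, and we include the short argument.

\begin{theorem}\label{th:deferred}
Let $M^\otimes$ be the product of a finite MDP with $\bar B_\varphi$ or with a DPA for $\varphi$. The deferred reward has the following properties.
\begin{enumerate}
\item For every $\gamma$, some $\gamma$-optimal policy is positional on $M^\otimes$.
\item For all $\gamma$ close enough to one, every $\gamma$-optimal policy satisfies $\varphi$ with probability $p^*$.
\item For $\bar B_\varphi$, condition \eqref{eq:threshold} suffices in 2).
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) By Lemma~\ref{lem:replay}, the $\gamma$-optimal policies are the maximizers of $\E^\pi[G]$. This is a problem on the finite MDP $M^\otimes$ with transition-dependent discount factors $1-\lambda^i\le\gamma$, so its Bellman operator is a contraction. Let $A^*(z)$ be the set of maximizing actions at $z$. The optimal policies are those that almost surely use only these actions, and they include positional ones.

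Apply (F2) to the MDP restricted to $A^*$. The least probability of $\Acc$ among the optimal policies is then attained by a positional policy with actions in $A^*$. It suffices to prove 2) and 3) for such policies.

2) Fix any positional policy $\pi$. Let each transition of priority $i$ stop the path with probability $\lambda^i$. Then $\E^\pi[G]$ is the probability of stopping at an odd priority. The probability of stopping before a recurrent class is reached is $O(\lambda)$.

Consider a recurrent class with least priority $i$. Let $B$ bound the expected number of steps, from any of its states, up to and including the next transition of priority $i$. The expected time until stopping is at most $B\sum_{j\ge0}(1-\lambda^i)^j=B\lambda^{-i}$. The probability of stopping at a priority larger than $i$ is therefore at most $\lambda^{i+1}B\lambda^{-i}=B\lambda$. Without stopping, $i$ is almost surely the least priority seen infinitely often. Hence
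\[
\E^\pi[G]={\Pr}^\pi(\Acc)+O(\lambda).
\]
There are finitely many positional policies, and one of them attains $p^*$ by (F1) and (F2). This proves 2).

3) Here $G=G^-\le G^+$ with $\zeta=1-\sqrt{1-\gamma}$. A positional policy $\pi$ with actions in $A^*$ is optimal from every state. So Lemma~\ref{lem:est} gives \eqref{eq:compare} for $a=\pi(z)$, and
\[
v(z)-q(z,\pi(z))\le2\tau\sqrt{1-\gamma}<\Delta.
\]
Thus $\pi$ conserves $v$. On a recurrent class of $\pi$ without accepting transitions, $g(z)\le\E^\pi_z[G]=0$, so the class lies in $Z_0$. Almost every path outside $\Acc$ therefore enters $Z_0$, and \eqref{eq:finish} applies.
\end{IEEEproof}

\subsection{Lower Bounds on Memory and Horizon}

\begin{definition}
A reward machine over $\Sigma$ is \emph{valid} for $\varphi$ if, in every finite MDP and for all $\gamma$ close enough to one (depending on the MDP), every $\gamma$-optimal policy satisfies $\varphi$ with probability $p^*$.
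\end{definition}

By Theorem~\ref{th:deferred} with a DPA, every LTL formula has a valid reward machine. We now determine when a finite one exists. A deterministic automaton is \emph{weak} if each strongly connected component (SCC) is marked accepting or rejecting, and a word is accepted exactly when its run eventually stays in an accepting SCC. The last step of the next proof uses words with rare occurrences, as does \cite[Thm.~3]{Alur}. Average rewards alone do not settle our question, because discounted values can distinguish policies with equal averages.

\begin{theorem}\label{th:finite}
A formula $\varphi$ has a valid reward machine with finitely many states if and only if it is recognized by a deterministic weak automaton.
\end{theorem}

\begin{IEEEproof}
Given a weak automaton, pay $1$ in accepting SCCs and $0$ elsewhere. Along every path, the reward eventually equals the indicator of $\varphi$. Hence $(1-\gamma)V^\pi\to\Pr^\pi(\varphi)$ for every $\pi$. In the finite product, the values of positional policies are rational in $\gamma$, so the sets of Bellman-maximizing actions are constant on some interval $(\gamma_0,1)$. A policy optimal for one $\gamma$ in that interval is optimal for all of them. Letting $\gamma\to1$ shows that it attains $p^*$.

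Conversely, suppose that $\varphi$ has a finite valid machine but no deterministic weak automaton. Take a DPA for $\varphi$ with all states reachable. Some SCC contains both an accepting and a rejecting closed walk, since otherwise marking the SCCs would give a weak automaton. Choose a closed walk through all transitions of this SCC and another one of the opposite status. Start them at a common state and repeat them until they have the same length $m$. Let $y$ and $x$ be their respective label words, and let $u$ lead to the common state.

Call $w\in\{x,y\}^\omega$ \emph{good} if it has infinitely many blocks $y$, and \emph{bad} otherwise. Then $uw$ satisfies $\varphi$ either exactly for good $w$ or exactly for bad $w$. Let $W(w)$ be the expected discounted reward of $uw$ minus that of $ux^\omega$.

Let $w,w',w''$ be ultimately periodic, with $w'$ good and $w''$ bad, and let $p\in(0,1)$. There is a finite MDP whose only choice is between two initial actions. One generates $uw$. The other generates $uw'$ with probability $p$ and $uw''$ otherwise. If the good words are the satisfying ones, validity gives, for $\gamma$ near one,
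\begin{equation}\label{eq:lottery}
W(w)-pW(w')-(1-p)W(w'')
\begin{cases}>0,& w\text{ good},\\ <0,& w\text{ bad}.\end{cases}
\end{equation}
Otherwise, \eqref{eq:lottery} holds after negating the rewards. Only \eqref{eq:lottery} and finiteness are used below.

Put $W_1=W(y^\omega)$. Taking $w'=y^\omega$ and $w''=x^\omega$ shows, for $\gamma$ near one, that $W_1>0$, that $W(w)>W_1/2$ for good $w$, and that $W(w)<pW_1$ for bad $w$. For bad $w$, the triple $(x^\omega,y^\omega,w)$ also gives $W(w)>-pW_1/(1-p)$. Since $p$ is arbitrary,
\begin{equation}\label{eq:bad}
\lim_{\gamma\to1}W(w)/W_1=0\quad\text{for every bad }w.
\end{equation}

For a finite sequence $s$ of $j$ blocks, let the row vector $\mu_s$ be the distribution of the machine state after reading $us$. It does not depend on $\gamma$. Let the column vector $f$ list, for each starting machine state, the expected discounted reward of $yx^\omega$ minus that of $x^\omega$. Then
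\begin{equation}\label{eq:increment}
W(syx^\omega)-W(sx^\omega)=\gamma^{|u|+mj}\mu_sf.
\end{equation}
Both words on the left are bad, so $\mu_sf/W_1\to0$ by \eqref{eq:bad}.

Since the machine is finite, $W_1$ and the entries of $f$ are rational functions of $\gamma$. A rational function that tends to zero at $\gamma=1$ is $O(1-\gamma)$. Choose among the $\mu_s$ a finite basis of their linear span. All the $\mu_s$ are probability vectors, so their coordinates in this basis are uniformly bounded. Consequently, there are $B$ and $\gamma_0<1$ such that
\[
|\mu_sf|\le B(1-\gamma)W_1\quad\text{for all }s\text{ and all }\gamma>\gamma_0.
\]
Summing \eqref{eq:increment} over the occurrences of $y$ in the good word $w=(x^{n-1}y)^\omega$ gives, for $\gamma$ near one,
\[
\frac12<\frac{W(w)}{W_1}\le\frac{B(1-\gamma)}{1-\gamma^{mn}}.
\]
Letting $\gamma\to1$ yields $1/2\le B/(mn)$ for every $n$, a contradiction.
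\end{IEEEproof}

From now on, let $\varphi=\mathbf{GF}b$, and write $1$ for the letter $\{b\}$ and $0$ for $\emptyset$. We use its one-state automaton, so that $M^\otimes=M$ and there are no $\varepsilon$-actions. The counter reward is valid by Theorem~\ref{th:counter}. The proof above, with $u$ empty, $x=0$, and $y=1$, shows that no finite machine is valid. The counter therefore cannot be replaced by finite memory, even with randomization.

The last theorem shows that the horizon $1/(1-\gamma^*)=5\kappa^2$ is optimal as a function of $\kappa$, up to a factor of $60$. It holds even for rewards designed with full knowledge of the MDP and of $\gamma$.

\begin{theorem}\label{th:horizon}
For every $n\ge3$, there is an MDP $M_n$ with $\kappa=2(n+3)$ that has the following property. For every reward machine over $\Sigma$ and every $\gamma\le1-12/\kappa^2$, some $\gamma$-optimal policy fails to maximize the probability of $\mathbf{GF}b$.
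\end{theorem}

\begin{IEEEproof}
Let $u=0^{n-1}1$. From its initial state, $M_n$ generates $u$ along a chain. The last transition returns to the initial state or enters a state $s_d$, each with probability $1/2$. The only choice is at $s_d$, where three actions lead to disjoint chains:
\begin{itemize}
\item $a_1$ generates $0^\omega$;
\item $a_2$ generates $u^n0^\omega$;
\item $a_3$ generates $u^\omega$ or $0^\omega$, each with probability $1/2$, as decided by its first transition.
\end{itemize}
Here $p^*=\Delta=1/2$, $K=n+2$, and $T=n$. Thus $\kappa=2(n+3)\le4n$.

Suppose that every $\gamma$-optimal policy attains $p^*$. Let $W(w)$ now be the expected discounted reward of a word $w$, and put $d_j=W(u^\omega)-W(u^j0^\omega)$. For each $j\ge1$, the state $s_d$ is reached after $u^j$ with positive probability. So $a_3$ is the only Bellman-maximizing action there, for every machine state that can occur after $u^j$. Averaging over these machine states gives
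\[
\frac{W(u^\omega)+W(u^j0^\omega)}2>\max\{W(u^j0^\omega),W(u^{j+n}0^\omega)\}.
\]
Hence $d_j>0$ and $d_{j+n}>d_j/2$.

The words $u^\omega$ and $u^j0^\omega$ share their first $jn$ letters, and rewards are bounded. So $d_j\le B\gamma^{jn}$ for some $B$ independent of $j$. It follows that $2^{-l}d_1\le d_{1+ln}\le B\gamma^{ln^2}$ for all $l\ge0$, which forces $\gamma^{n^2}\ge1/2$. Therefore,
\[
1-\gamma\le-\ln\gamma\le\frac{\ln2}{n^2}\le\frac{16\ln2}{\kappa^2}<\frac{12}{\kappa^2},
\]
contrary to the assumption on $\gamma$.
\end{IEEEproof}

\section{Example}

Consider a robot that must visit a station $b$ infinitely often and chooses one of two routes at the start. Let $n\ge3$. The safe route is a loop generating $(0^{n-1}1)^\omega$. The risky route reaches the station and stays there with probability $2/n$, generating $1^\omega$. Otherwise it ends in a trap, generating $0^\omega$. The satisfaction probabilities are $1$ and $2/n$.

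We compare the normalized values $(1-\gamma)V^\pi$ under our two rewards and the reward $b_t$ of \cite{Oura}. The risky route has value $2/n$ under all three. Under the reward $b_t$, the safe route has value
\[
\frac{(1-\gamma)\gamma^{n-1}}{1-\gamma^n}\le\frac1n.
\]
This reward thus selects the risky route for every $\gamma$. The positive probability guaranteed in \cite{Oura} can therefore be arbitrarily small even when $p^*=1$.

On the safe route,
\[
G^-=\frac{(1-\zeta)\gamma^{n-1}}{1-\zeta\gamma^{n-1}}.
\]
With $\zeta=1-\sqrt{1-\gamma}$, this is the value under the deferred reward by Lemma~\ref{lem:replay}. With $\zeta$ as in \eqref{eq:zeta}, it is a lower bound on the value under the counter reward by Lemma~\ref{lem:tilt}. Both tend to one as $\gamma\to1$. Table~\ref{tab} evaluates the formulas for $n=10$. Both new rewards select the safe route at all three discount factors.

\begin{table}[htbp]
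\centering
\caption{Normalized value of the safe route for $n=10$. The risky route has value $0.2$.}
\label{tab}
\begin{tabular}{lccc}
\hline
Reward & $\gamma=0.95$ & $\gamma=0.99$ & $\gamma=0.9999$\\
\hline
Oura et al.\ \cite{Oura} & $0.079$ & $0.096$ & $0.100$\\
Counter & $\ge0.319$ & $\ge0.583$ & $\ge0.939$\\
Deferred & $0.276$ & $0.514$ & $0.917$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

This letter raised the guarantee of \cite{Oura} from a positive satisfaction probability to the maximum one, while keeping a constant discount factor and a reward that depends only on the specification. For rewards on labels, unbounded memory is needed exactly when the specification has no deterministic weak automaton, and the horizon $\Theta(\kappa^2)$ is optimal in the worst case. The results concern optimal policies and do not bound the number of samples needed to learn them. Such bounds for the counter reward, in terms of $\kappa$, remain to be found.

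\end{document}
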